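# A Short Proof for Distributed Differentially Private Heavy Hitters

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that frequencies and heavy hitters can be learned efficiently under local differential privacy by users who share no random bits. This is the main theorem of [2], and we obtain it with its stated constants. Each user sends one noisy parity, and the analysis consists of two standard tail bounds and an induction on prefix length.

## 1 Introduction

A collector of telemetry often wants to know which values are popular without learning the value of any one user. In the local model of differential privacy, each user randomizes her value before sending it. A randomizer $\mathcal A$ is *$\epsilon$-locally differentially private ($\epsilon$-LDP)* if $\Pr[\mathcal A(v)\in S]\le e^\epsilon\Pr[\mathcal A(v')\in S]$ for all inputs $v,v'$ and all output sets $S$.

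Suppose user $i\in[n]$ holds $v_i\in[d]$, and let $f(v)$ be the fraction of users holding $v$. A *frequency oracle* returns an estimate $\hat f(v)$ for any queried item. A *heavy hitters* algorithm returns a list of items with estimates, and every unlisted item is estimated by zero. In both cases the error is $\max_v|\hat f(v)-f(v)|$. We write $\delta$ for the failure probability and $\log$ for the natural logarithm.

Bassily and Smith [4] found the optimal error for these problems. Bassily, Nissim, Stemmer and Thakurta [3] gave faster protocols, including the prefix search TreeHist. Bun, Nelson and Stemmer [5] obtained the optimal dependence on $\delta$ using expander-based codes. Wu and Wirth [12] sharpened TreeHist by writing items in base $\sqrt n$. As described, all of these protocols use shared randomness.

Two earlier works need only private coins. Acharya and Sun [1] give a short analysis of an optimal frequency oracle, but listing its heavy hitters takes time at least $d$. Wang, Li and Jha [10] give a prefix search whose accuracy they study through approximations and experiments. The manuscript [2] asks for an efficient algorithm with a worst case guarantee in the following model.

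**Definition 1** ([2]). *An algorithm is distributed if the users share no random bits and know no parameters other than $\epsilon$ and $d$.*

In particular, the users do not know $n$ or $\delta$. The manuscript defers its proofs to a full version, and for heavy hitters it refers to unspecified modifications of [3].

### Our results

We prove the main theorem of [2]. Let
$$C(\epsilon)=\frac{e^{\epsilon/2}(1+e^{\epsilon/2})}{e^{\epsilon/2}-1}.$$

**Theorem 1.** *Let $\epsilon>0$ and $0<\delta<1$. There is an efficient distributed algorithm for the frequency oracle and heavy hitters problems with the following guarantees for all $n,d\ge2$.*

1. *It is $\epsilon$-LDP.*
2. *With probability at least $1-\delta$, the frequency oracle has error at most $C(\epsilon)\sqrt{\frac1{2n}\log\frac{2d}\delta}$.*
3. *With probability at least $1-\delta$, the heavy hitters list has error at most $C(\epsilon/2)\sqrt{\frac1{2n}\log\frac{2d}\delta\,\log n}$.*
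4. *Each client runs in time $O(\log d)$.*
5. *Each client sends $O(\log d)$ bits and receives none.*

Items 4 and 5 imply the bounds $O(\max\{\log n,\log d\}^2)$ and $O(\max\{\log n,\log d\})$ stated in [2].

As in [2], *efficient* means polynomial in $n$ and $\log d$; we take $\epsilon$ and $\delta$ to be fixed. An oracle query takes time $O(n\log d)$, and the list takes worst case time
$$O_\epsilon\!\left(n^2\log^2 d\cdot\min\{d,1/\delta\}^{O_\epsilon(1/\log n)}\right).\tag{1}$$
The hidden constants are large, and we do not optimize them. For each fixed $\delta$, the bound is $O(n^2\log^2d)$. It stays polynomial when $\delta$ shrinks, provided $\min\{d,1/\delta\}\le n^{O(\log n)}$. Beyond that range items 1–5 still hold, but we do not prove a polynomial bound uniform in $\delta$. For comparison, the TreeHist error bound $O_\epsilon(\sqrt{\log(n/\delta)\log d/n})$ has the order of item 3 only in the smaller range $\min\{d,1/\delta\}\le n^{O(1)}$.

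The theorem asserts existence, and our mechanism differs from the All-or-Nothing mechanism of [2]. (That mechanism rounds its number of buckets, which biases its printed estimator unless $e^{\epsilon/2}$ is an integer.)

Most of our ingredients are known. The client applies randomized response [11] to a random parity [9, 3] at a random level of a tree [3, 6]. The oracle is analyzed as in [1], and searching by prefixes follows [3, 10, 12].

The simplification is that *the server tests a prefix by pooling the reports on its last $b$ levels*, in the spirit of sequential decoding [7]. Pooling gives each test many users, as the large alphabets of [10, 12] do, but the clients need not know $b$. It also confines the search to a small set determined by the data, so one union bound covers the whole search. The sketches, collision estimates, medians and bounds on random partitions used in [3, 12] are not needed. The only result we quote is Hoeffding's inequality.

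## 2 Whole-or-Prefix (WoP) Mechanism

The mechanism has a client protocol and two server algorithms, which read the same reports.

Let $m=\lceil\log_2d\rceil$, and regard items as distinct $m$-bit strings. For a string $u$, let $u[j]$ be its first $j$ bits, and let $u[*]=u$. Extend $f$ to shorter strings by letting $f(u)$ be the fraction of users whose item begins with $u$. Put
$$c=\frac{e^\epsilon+1}{e^\epsilon-1},\qquad \theta=\frac1{2c+1},\qquad K=\frac{2c}{1-\theta}=2c+1.$$
With $s=e^{\epsilon/2}$ we have
$$C(\epsilon)-(2c+1)=\frac{s(1+s)^2-(3s^2+1)}{s^2-1}=\frac{s^2+1}{s+1}>0.$$
Since $c>1$, and halving $\epsilon$ increases $c$, it follows that
$$3<K\le\min\{C(\epsilon),\,C(\epsilon/2)\}.\tag{2}$$

### 2.1 WoP Client Protocol

> **Algorithm 1: WoP Client Protocol**
>
> Input: an item $v$.
>
> 1. With probability $\theta$, choose $j\in[m]$ uniformly. Otherwise set $j=*$.
> 2. Choose a uniform bit string $r$ of the same length as $v[j]$.
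> 3. Set $y=(-1)^{\langle r,v[j]\rangle}$, and negate it with probability $1/(e^\epsilon+1)$.
> 4. Send $(j,r,y)$.

Every coin is private, and only $\epsilon$ and $d$ are used, so the protocol is distributed. We charge unit time for a biased coin, a uniform index or an arithmetic operation. The first lemma is then immediate.

**Lemma 1.** *Algorithm 1 runs in time $O(\log d)$ and sends $O(\log d)$ bits.*

**Lemma 2.** *Algorithm 1 is $\epsilon$-LDP.*

*Proof.* The distribution of $(j,r)$ does not depend on $v$. Given $(j,r)$, each value of $y$ has probability either $1/(e^\epsilon+1)$ or $e^\epsilon/(e^\epsilon+1)$. ∎

### 2.2 WoP Frequency Oracle

Let $(j_i,r_i,y_i)$ be the report of user $i$. Whenever $u[j_i]$ is defined and has the length of $r_i$, her *vote* for $u$ is
$$Z_i(u)=y_i\,(-1)^{\langle r_i,u[j_i]\rangle}.$$

> **Algorithm 2: WoP Frequency Oracle**
>
> On query $v$, return $\displaystyle\hat f(v)=\frac K{2n}\sum_{i:\,j_i=*}Z_i(v)$.

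**Lemma 3.** *The mean $\mathbf E[Z_i(u)\mid j_i=j]$ equals $1/c$ if $u[j]=v_i[j]$, and equals $0$ otherwise. In particular, $\mathbf E\hat f(v)=f(v)$.*

*Proof.* The vote is $(-1)^{\langle r_i,\,u[j]\oplus v_i[j]\rangle}$ times an independent sign of mean $1/c$. The first factor is $1$ if the two strings agree, and is a uniform sign otherwise. Hence $\mathbf E\hat f(v)=\frac K2\cdot\frac{1-\theta}{c}f(v)=f(v)$. ∎

**Lemma 4.** *With probability at least $1-\delta$, every item $v$ satisfies*
$$|\hat f(v)-f(v)|\le K\sqrt{\frac1{2n}\log\frac{2d}\delta}.$$

*Proof.* The estimate is an average of $n$ independent variables in $[-K/2,K/2]$. By Hoeffding's inequality [8], such an average deviates from its mean by $a$ or more with probability at most $2e^{-2na^2/K^2}$. For the stated deviation this is $\delta/d$. Sum over the $d$ items. ∎

### 2.3 WoP Heavy Hitters

The server chooses a threshold $0<\tau\le1$ and a width $b\in[m+1]$. Let $p=\theta b/m$. The *score* of a string $u$ of length $t$, where $b\le t\le m$, is
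$$g(u)=\frac c{np}\sum_{i:\;j_i\in\{t-b+1,\dots,t\}}Z_i(u).$$
Each level is chosen with probability $\theta/m$, so Lemma 3 gives
$$\mathbf E\,g(u)=\frac1b\sum_{j=t-b+1}^{t}f(u[j]).\tag{3}$$

> **Algorithm 3: WoP Heavy Hitters**
>
> 1. Set $S_{b-1}=\{0,1\}^{b-1}$.
> 2. For $t=b,\dots,m$, score both one-bit extensions of every string in $S_{t-1}$. Let $S_t$ consist of those with score at least $\tau$. If $|S_t|>n2^b$, abort and return the empty list.
> 3. Return the items $v\in S_m$ with their estimates $\hat f(v)$.

Each score or estimate costs $O(nm)$, so the running time is always $O(n^2m^22^b)$.

**Lemma 5.** *Algorithm 3 lists every item of frequency at least $2\tau$, except with probability at most*
$$P(b)=(m+1-b)\,n\,2^{b+1}\exp\left(-\frac{\theta bn\tau^2}{4c^2m}\right).$$

*Proof.* If $b=m+1$, nothing is discarded, so assume $b\le m$.

For fixed $u$, write $g(u)=\frac c{np}\sum_{i=1}^nW_i$. The $W_i\in\{0,\pm1\}$ are independent and satisfy $\mathbf EW_i^2=p$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbf Ee^{\lambda W_i}\le e^{\lambda\mathbf EW_i+\lambda^2p}$ for $|\lambda|\le1$. Markov's inequality with $\lambda=\pm\tau/(2c)$ gives
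$$\Pr\big[\,|g(u)-\mathbf Eg(u)|\ge\tau\,\big]\le2e^{-np\tau^2/(4c^2)}.$$

For $b\le t\le m$, let
$$N_t=\{u\in\{0,1\}^t: f(u[t-b])>0\}.$$
These sets depend only on the data, and each has at most $n2^b$ elements. Thus, except with probability at most $P(b)$, every string $u$ in every $N_t$ satisfies $|g(u)-\mathbf Eg(u)|<\tau$. Assume that this event holds.

We claim that every string scored at step $t$ lies in $N_t$. This is true for $t=b$, because $N_b=\{0,1\}^b$. Suppose it is true for some $t<m$, and let $u\in S_t$. Then $\mathbf Eg(u)>g(u)-\tau\ge0$. The largest term in (3) is $f(u[t-b+1])$, so this term is positive. Both extensions of $u$ therefore lie in $N_{t+1}$, which proves the claim. In particular $S_t\subseteq N_t$, and the algorithm never aborts.

Finally, let $f(v)\ge2\tau$. For $b\le t\le m$, the prefix $v[t]$ lies in $N_t$ and has mean score at least $2\tau$ by (3). Its score exceeds $\tau$, so it survives step $t$. Hence $v\in S_m$. ∎

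It remains to choose $\tau$ and $b$. Let $\eta$ be the error bound in item 3 of Theorem 1. If $\eta\ge1$, the server returns the empty list, whose error is at most $1$. Otherwise it takes $\tau=\eta/2$ and the least $b$ with $P(b)\le\delta/2$. Such a $b$ exists because $P(m+1)=0$.

**Lemma 6.** *If $\eta<1$, then with these parameters Algorithm 3 has error at most $\eta$ with probability at least $1-\delta$, and runs in time (1).*

*Proof.* Let $L=\log(2d/\delta)$, which is at least each of $\log4$, $m\log2$ and $\log(1/\delta)$. By (2),
$$1>\eta^2\ge\frac{K^2L\log n}{2n}.\tag{4}$$
As $K>3$ and $n\ge2$, this gives $n>3L$. Hence $n>m$ and $n\ge5$.

*Error.* We have $\log(4d/\delta)\le\frac32L\le L\log n$. So by (4) and Lemma 4 applied with $\delta/2$, all estimates are within $\eta$, except with probability $\delta/2$. By Lemma 5, all unlisted items have frequency below $\eta$, except with probability $\delta/2$.

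*Time.* Put $\kappa=16/\theta$. It suffices to show that $2^b=O_\epsilon(\min\{d,1/\delta\}^{\kappa/\log n})$. If $\log n<\kappa$, then $b\le m+1\le n<e^\kappa$, and $2^b$ is bounded in terms of $\epsilon$.

Otherwise $x=\frac{L\log n}{\kappa m}$ is at least $\log2$. From (4) and $K\ge2c$ we get $\frac{\theta n\tau^2}{4c^2m}\ge2x$. Thus every $k\in[m+1]$ satisfies
$$P(k)\le2n^2\,2^ke^{-2kx}\le2n^2e^{-kx}.$$
By minimality, $b\le1+\log(4n^2/\delta)/x$. Since $4n^2\le n^4$,
$$(b-1)\log2\;\le\;\kappa\,\frac{m\log2}{L}\left(4+\frac{\log(1/\delta)}{\log n}\right)\;\le\;4\kappa+\frac\kappa{\log n}\min\Big\{m\log2,\ \log\frac1\delta\Big\}.$$
Exponentiate and use $2^m\le2d$. ∎

*Proof of Theorem 1.* Lemma 2 gives item 1. Lemma 4 and (2) give item 2. Lemma 6 gives item 3 and the server's running time, and Lemma 1 gives items 4 and 5. ∎

**Remark 1 (time independent of $\epsilon$).** We chose $\theta$ so that one report meets both error constants. For heavy hitters alone, one can take $\theta=1/3$ and $K=3c$. Halving $\epsilon$ replaces $c$ by $c+\sqrt{c^2-1}\ge2c-1$, so $C(\epsilon/2)\ge4c-1\ge K$. Lemmas 1–6 then hold with the same proofs, and the constants in (1) become absolute.

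**Remark 2 (removing $\sqrt{\log n}$).** Keep $\theta=1/3$ and take $\tau=c\sqrt{24m\log2/n}$, returning the empty list if $\tau>1$. Then $P(b)\le2mn2^{-b}$, so the least $b$ with $P(b)\le\delta/2$ has $2^b\le8mn/\delta$. Lemmas 4 and 5 give error at most $10c\sqrt{\log(2d/\delta)/n}$ with probability $1-\delta$, in time $O(n^3\log^3d/\delta)$. For $\epsilon\le1$, this error has the order of the lower bounds in [4, 5].
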